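# A Short Proof of the Optimality of Data-Centric DPOR on Acyclic Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chalupa, Chatterjee, Pavlogiannis, Sinha and Vaidya introduced the observation (reads-from) equivalence on the traces of a concurrent program, together with an exploration algorithm called DC-DPOR. Their main theorem concerns bounded programs under sequential consistency whose communication graph is acyclic and whose maximal traces release all locks. It states that DC-DPOR explores every observation class, of maximal and non-maximal traces alike, exactly once. The time is $O(n^5)$ per class, where $n$ is the maximum length of a trace.

We give a short, self-contained proof under the same assumptions.

1. We replace the central subroutine, a reduction to 2SAT, by a sorting loop. The loop keeps one interleaving and repairs one wrong read at a time. Its correctness rests on a single invariant.
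2. We keep the exploration itself unchanged, and prove by one induction that it neither misses nor repeats a class.

## 1 Introduction

*Dynamic partial-order reduction.* A concurrent program can have exponentially many interleavings, and many of them show the same behavior. Dynamic partial-order reduction (DPOR) [5] groups traces into equivalence classes and tries to execute few traces from each class.

*The observation equivalence.* Chalupa et al. [3] identify two traces if they have the same events and each read takes its value from the same write. Their algorithm DC-DPOR grows a map from reads to writes, one pair at a time. At each step it asks for a trace that *realizes* the map. This problem is NP-complete in general [3, 7]. They solve it in cubic time when the processes communicate along a forest, and so obtain polynomial time per class.

*Where the difficulty lies.* The known ways to solve realization on a forest use 2SAT [3], a closure of a partial order [10, 11], or a decomposition into smaller instances [2, 12]. Each of them first builds a relation that orders only some pairs of events. One must then prove that the relation can be linearized, and that the linearization gives every read the right write. We avoid both obligations by working with a total order from the start.

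### 1.1 A Small Example

Consider the following pipeline, where subscripts name variables and superscripts name processes.

$$p_1:\ w_x^1\ r_x^1 \qquad\qquad p_2:\ w_x^2\ w_y^2 \qquad\qquad p_3:\ r_y^3$$

We want $r_x^1$ to observe $w_x^2$, and $r_y^3$ to observe $w_y^2$. Root the pipeline at $p_1$, run every child before its parent, and then make two repairs:

$$r_y^3\ w_x^2\ w_y^2\ w_x^1\ r_x^1 \quad\longrightarrow\quad w_x^2\ w_y^2\ r_y^3\ w_x^1\ r_x^1 \quad\longrightarrow\quad w_x^1\ w_x^2\ w_y^2\ r_y^3\ r_x^1 .$$

At first $r_y^3$ comes too early, so we delay it. Next, $w_x^1$ separates $w_x^2$ from $r_x^1$. Since $w_x^1$ cannot follow $r_x^1$, we have to delay $w_x^2$. We delay the whole subtree $\{p_2,p_3\}$ with it, so that the first repair survives.

Neither repair involved a choice, and neither was undone. On a forest, this is always so.

### 1.2 Our Contributions

**Realization by sorting.** We show that on acyclic architectures these repairs find the required interleaving, or establish that none exists, in $O(n^3)$ time (Section 4.1). This is the new part of the proof.

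**A direct analysis of the exploration.** We read the events to be sorted off the current trace (Section 4.2). This removes the need for the value functions, bases and causal cones of [3]. One induction then replaces their compactness and completeness lemmas (Section 5).

Together these give Theorem 1, which is the main theorem of [3, Section 5.2], with the same hypotheses on architectures and locks. The proof relies on no outside result. Section 6 credits the ideas behind it. We do not revisit the hardness result of [3] or its extension to cyclic architectures.

## 2 Preliminaries

### 2.1 The Concurrent Model

**Processes.** An *architecture* $\mathcal P$ consists of deterministic processes $p_1,\dots,p_k$ and a set of global variables. The local state of a process determines its next event, unless the process has terminated. An event $e$ belongs to one process $\mathrm{proc}(e)$. It is a *read* of a fixed variable, a *write* to a fixed variable, or a local step.

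The value stored by a write depends only on the local state. A read returns the value of the latest write to its variable. The new local state depends only on the old one and on the value returned, if any. There are finitely many events, and none is executed twice.

**Locks.** Some variables are locks. They are initially free and are accessed only by *acquires* and *releases*, which count as reads and writes respectively. An acquire is blocked while its lock is held. No other event is ever blocked.

**Topology.** The *communication graph* joins two processes if they access a common variable. The architecture is *acyclic* if this graph is a forest.

### 2.2 Traces

A fixed list $t^I$ contains one initialization write for each variable. These writes belong to no process. A *sequence* is a list of distinct events that begins with $t^I$. We write $v|p$ for the projection of a sequence $v$ on a process $p$, and $v|B$ for its projection on a set $B$ of events.

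A *trace* is a sequence that $\mathcal P$ can execute. It is *maximal* if it cannot be extended. We let $\mathcal T_{\mathcal P}$ be the set of all traces and $n$ their maximum length.

As in [3, Section 2.3], we assume throughout that **all locks are free at the end of every maximal trace**. No process is blocked at that point, so every process has terminated. We discard processes that terminate without executing an event, and thus $k\le n$.

### 2.3 Remarks on the Model

In [3], events are the edges of finite acyclic control-flow graphs. We have kept only the properties of that model that we use. Their branching events are our local steps. They assign $t^I$ to $p_1$, which can only add edges to the communication graph. In time bounds, executing an event and comparing two events or variables have unit cost.

## 3 Observation Equivalence and Replay

**Observation functions.** In a sequence $v$, a read $r$ *observes* the last write to its variable that precedes it. We denote this write by $O_v(r)$. Two traces are *observation equivalent*, written $s\sim_O t$, if they have the same events and $O_s=O_t$. We treat functions as sets of pairs.

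**Remark 1.** If we delete events from a sequence but keep $r$ and the write it observes, then $r$ still observes that write.

A function from reads to writes is *lock-safe* if it maps distinct acquires to distinct writes.

**Remark 2.** A lock is held iff it has been acquired since the last write to it. So an acquire is blocked iff an earlier acquire observes the write that it would observe. In particular, $O_t$ is lock-safe for every trace $t$.

The next lemma is our only use of determinism.

**Lemma 1 (Replay).** *Let $t$ be a maximal trace and $v$ a sequence. Suppose that every read of $v$ that is not the last event of its process in $v$ occurs in $t$ and observes the same write in both. Then $v$ is a trace iff*

- *(a) $v|p$ is a prefix of $t|p$ for every process $p$, and*
- *(b) $O_v$ is lock-safe.*

*Proof.* We use induction on the length of $v$. We also prove that if $v$ is a trace, then its writes store the same values as in $t$. The case $v=t^I$ is trivial.

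Let $v=v'e$ and $p=\mathrm{proc}(e)$. The hypothesis and both sides of the equivalence pass to prefixes. By induction, we may therefore assume that $v'$ is a trace that satisfies (a) and (b).

Every read of $p$ in $v'$ is followed by $e$, so it observes the same write as in $t$ and returns the same value. Hence the local state of $p$ after $v'$ is the one it reaches in $t$ after the events $v'|p$. Since $p$ terminates in $t$, it follows that $e$ is the next event of $p$ iff $v$ satisfies (a). In that case, if $e$ is a write, it stores the same value as in $t$. By Remark 2, $e$ is not blocked iff $v$ satisfies (b). ∎

## 4 Realizing Annotations

An *annotation* $A$ is a partial function that maps reads to writes of the same variable. A trace $t$ *realizes* $A$ if $O_t=A$, and then $A$ is *realizable*. We first show how to order given events according to an annotation, and then which events to take.

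### 4.1 Sorting in Acyclic Architectures

**Instances.** An *instance* consists of a list $\tau_i$ of distinct events of each process $p_i$ and an annotation $A$. The domain of $A$ is the set of reads in the lists, and its values lie in the lists or in $t^I$. An *interleaving* is a sequence $v$ with $v|p_i=\tau_i$ for all $i$. It is a *solution* if $O_v=A$.

**Upward pairs.** Let $G$ join two processes if their lists access a common variable. In an acyclic architecture $G$ is a forest, and we root each of its trees arbitrarily. A pair of events $(a,b)$ is *upward* if $\mathrm{proc}(b)$ is the parent of $\mathrm{proc}(a)$. An upward pair $(a,b)$ is *flipped* in an interleaving if $b$ precedes $a$.

**Procedure Sort.** Algorithm 1 starts with no flipped pair, and flips a pair only when it has to.

```
Algorithm 1: Sort(τ_1, ..., τ_k, A)

1  v ← t^I followed by the lists τ_i, every child before its parent
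2  while some read r has O_v(r) ≠ A(r) do
3      w ← A(r);  w' ← O_v(r)
4      if r precedes w in v then C ← {(r,w)} else C ← {(w,w'), (w',r)}
5      if C contains no upward pair then return ⊥
6      (a,b) ← the upward pair in C
7      in the segment of v from a to b inclusive, move the events of
       proc(a) and its descendants behind the other events,
       keeping the order within each of the two groups
8  return v
```

**Lemma 2 (Sorting).** *Consider an instance over an acyclic architecture with at most $n$ events, including $t^I$. In $O(n^3)$ time, Sort returns a solution if one exists, and $\bot$ otherwise.*

*Proof.* We show that $v$ is always an interleaving and satisfies the following invariant.

> **(I)** Every upward pair that is flipped in $v$ is flipped in every solution.

This holds after Line 1, where no pair is flipped. Now consider one iteration.

*The repair is forced.* Each pair in $C$ is written in the order of $v$. A solution places $w$ before $r$ and does not place $w'$ between them, so it reverses some pair in $C$.

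No solution reverses a pair $(e,f)\in C$ that is not upward. Indeed, $e$ and $f$ access the same variable, so one of three cases holds:

- $e$ lies in $t^I$;
- $e$ and $f$ belong to the same process;
- $(f,e)$ is upward and flipped in $v$, and (I) applies.

Hence Line 5 returns $\bot$ only if there is no solution.

Moreover, $C$ contains at most one upward pair. Otherwise a process, its parent and its grandparent would access one variable and form a triangle in $G$. So the pair $(a,b)$ of Line 6 is flipped in every solution.

*The repair preserves (I).* Let $S$ consist of $\mathrm{proc}(a)$ and its descendants. Line 7 keeps the order within each process, so $v$ remains an interleaving. It reorders two events only by moving an event $e$ of a process in $S$ behind an event $f$ of a process outside $S$.

If the processes of $e$ and $f$ are not adjacent, this does not affect (I). If they are adjacent, then they are $\mathrm{proc}(a)$ and $\mathrm{proc}(b)$, because no other edge leaves $S$. Thus $(e,f)$ is upward and becomes flipped. Since $e$ and $f$ lay in the segment, $e$ is not before $a$ in its process, and $f$ is not after $b$ in its process. Every solution therefore orders these events as

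$$f\ \le\ b\ <\ a\ \le\ e ,$$

and so it flips $(e,f)$ too.

*The loop terminates.* We have just seen that Line 7 changes the order of an upward pair only by flipping it, and it does flip $(a,b)$. So there are at most $n^2$ iterations. If Line 8 is reached, then $v$ is a solution by the test in Line 2.

In $O(n^2)$ time we can number the events and variables and compute $G$ with its descendant relation. Each iteration then takes a constant number of scans of $v$, so the total time is $O(n^3)$. ∎

### 4.2 Extending an Annotation by One Read

Fix an annotation $A$ and a maximal trace $t$ that has a prefix realizing $A$. In particular, $A\subseteq O_t$.

**Pending reads.** The *pending read* of $p_i$ is its first read in $t$ outside $\mathrm{dom}(A)$. Let $\tau_i$ be the part of $t|p_i$ before this read, or all of $t|p_i$ if there is no such read. Let $B$ be the set of events in $t^I,\tau_1,\dots,\tau_k$.

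The prefix that realizes $A$ contains no pending read, so all its events lie in $B$. Hence the reads in $B$ are exactly $\mathrm{dom}(A)$, and $B$ contains the image of $A$.

**Candidates.** A pair $(r,w)$ of a read and a write to the same variable is a *candidate* if $r$ is pending, $w\in B$, and $A\cup\{(r,w)\}$ is lock-safe. Its instance consists of the annotation $A\cup\{(r,w)\}$ and the lists $\tau_i$, with $r$ appended to the list of its process.

**Lemma 3 (Extension).**

1. *Every solution of the instance of a candidate is a trace.*
2. *Let $s$ be a trace with $A\subsetneq O_s$, let $r$ be its first read outside $\mathrm{dom}(A)$, and let $w=O_s(r)$. Then $(r,w)$ is a candidate, and its instance has a solution.*

*Proof.* (1) In a solution, the new read is the last event of its process, and all other reads observe the same writes as in $t$. Conditions (a) and (b) of Lemma 1 hold by construction.

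(2) Extending $s$ changes neither $r$ nor $w$, so we may assume that $s$ is maximal. Let $s'$ be the prefix of $s$ that ends with $r$. Its other reads observe the writes given by $A$, as they do in $t$. By Lemma 1, each $s'|p_i$ is a prefix of $t|p_i$. Hence $r$ is pending, and all other events of $s'$, including $w$, lie in $B$. Also $A\cup\{(r,w)\}\subseteq O_s$ is lock-safe. So $(r,w)$ is a candidate.

By Remark 1, the sequence $t|B$ has observation function $A$, so it is a trace by Lemma 1. Apply Lemma 1 to this trace with $s$ in place of $t$. It shows that each $\tau_i$ is a prefix of $s|p_i$. For the process of $r$, we already know that $\tau_i\,r=s'|p_i$. Therefore $s|(B\cup\{r\})$ is an interleaving of the instance, and by Remark 1 it is a solution. ∎

**Procedure Realize.** Let $r\notin\mathrm{dom}(A)$ be a read and $w$ a write to its variable. The procedure $\mathrm{Realize}(t,A,r,w)$ returns $\bot$ if $(r,w)$ is not a candidate. Otherwise it returns the result of Sort on the instance of $(r,w)$.

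**Corollary 1.** *In an acyclic architecture, $\mathrm{Realize}(t,A,r,w)$ returns a trace realizing $A\cup\{(r,w)\}$ if one exists, and $\bot$ otherwise.*

*Proof.* By Lemmas 2 and 3(1), any output other than $\bot$ is such a trace. Conversely, suppose that $s$ realizes $A\cup\{(r,w)\}$. Then $r$ is its only read outside $\mathrm{dom}(A)$, so by Lemmas 3(2) and 2 the output is not $\bot$. ∎

## 5 Optimality of Data-centric DPOR

**Algorithm DC-DPOR.** Algorithm 2 is the exploration of [3]. Its arguments are a maximal trace $t$, an annotation $A$, and a set $N$ of forbidden read-write pairs. In [3], $A$ and $N$ are called the positive and the negative annotation. Arguments are passed by value. The initial call has an arbitrary maximal trace and $A=N=\emptyset$.

```
Algorithm 2: DC-DPOR(t, A, N)

1  foreach read r of t outside dom(A), in the order of t, do
2      foreach write w of t to the variable of r with (r,w) ∉ N do
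3          t' ← Realize(t, A, r, w)
4          if t' ≠ ⊥ then
5              t'' ← a maximal extension of t'
6              N ← N ∪ {(r,w)}
7              DC-DPOR(t'', A ∪ {(r,w)}, N)
```

In every call, a prefix of the trace realizes the annotation: this prefix is $t^I$ initially and $t'$ afterwards. So Section 4.2 applies.

Following [3], a call *explores* a class of $\mathcal T_{\mathcal P}/{\sim_O}$ if the traces of that class realize its annotation. We must therefore show that each realizable annotation belongs to exactly one call. Define

$$\mathcal S(A,N)=\{\,O : O\text{ is realizable},\ A\subseteq O,\ (O\setminus A)\cap N=\emptyset\,\}.$$

**Lemma 4 (Partition).** *In an acyclic architecture, the annotations of a call $(t,A,N)$ and of all calls below it are exactly the members of $\mathcal S(A,N)$, each occurring once.*

*Proof.* We use induction on $n-|A|$. The call itself accounts for $A$. Let $m_1,\dots,m_\ell$ be the pairs on which it recurses, in order. They are distinct, and none of them lies in $A$ or in the input set $N$. By induction, the $j$-th recursive call accounts for

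$$\mathcal S\big(A\cup\{m_j\},\,N\cup\{m_1,\dots,m_j\}\big)=\{\,O\in\mathcal S(A,N): m_j\in O,\ m_1,\dots,m_{j-1}\notin O\,\}.$$

These sets partition the members of $\mathcal S(A,N)$ that contain some $m_j$.

It remains to show that every $O\in\mathcal S(A,N)$ other than $A$ contains some $m_j$. Apply Lemma 3 to a trace realizing $O$. We obtain a pair $(r,w)\in O\setminus A$ of events of $t$ such that $A\cup\{(r,w)\}$ is realizable. This pair is not in $N$, so Line 3 tries it, and the attempt succeeds by Corollary 1. ∎

The main theorem follows.

**Theorem 1.** *Let $\mathcal P$ be an acyclic architecture in the model of Section 2, so that its traces have length at most $n$ and its maximal traces end with all locks free. Then DC-DPOR explores every class of $\mathcal T_{\mathcal P}/{\sim_O}$ exactly once, and runs in $O(|\mathcal T_{\mathcal P}/{\sim_O}|\cdot n^5)$ time.*

*Proof.* The set $\mathcal S(\emptyset,\emptyset)$ consists of all realizable annotations. So Lemma 4 gives the first claim, and shows that there are at most $|\mathcal T_{\mathcal P}/{\sim_O}|$ calls.

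A call considers at most $n^2$ pairs, and the recursion has depth at most $n$, so $|N|=O(n^3)$. For each pair, $O(n^3)$ time suffices to search and copy $N$, test for a candidate, run Sort (Lemma 2), and extend the result to a maximal trace. Each call thus takes $O(n^5)$ time, excluding its recursive calls. ∎

**Remark 3 (The original subroutine).** Lemma 4 holds for any implementation of Realize that satisfies Corollary 1. The move in Line 7 of Sort also justifies the 2SAT encoding of [3].

A satisfying assignment of that encoding orders any two events of equal or adjacent processes, and it respects and is transitive along program order. It places each $A(r)$ before $r$, with no write to that variable in between. What needs proof is that the assignment is acyclic.

Take $G$ to be the communication graph, start from Line 1, and repeatedly apply Line 7 to an upward pair that is flipped in the assignment but not in $v$. The last two parts of the proof of Lemma 2 hold with the assignment in place of a solution. So we end with an interleaving that agrees with the assignment.

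## 6 Related Work

Gibbons and Korach [7] proved that checking sequential consistency is NP-complete even when the write observed by each read is given. The problem is polynomial for a fixed number of processes [1, 2]. Abdulla et al. [1] give a different exploration, which visits one execution from each class of *maximal* traces on any architecture. The bound of Theorem 1, like that of [3], counts the classes of all traces.

**Comparison with [3].** The theorem, the notion of annotations and Algorithm 2 are due to Chalupa et al. Their subroutine computes a basis from the values that an annotation induces and takes a transitive closure. It then solves a 2SAT instance with four families of clauses and sorts the result topologically. Their analysis of the exploration uses causal past cones and inevitable events. Our Lemma 1 is a form of the standard determinism argument, which also underlies their Lemmas 3.1 and 3.2. Lock-safety corresponds to one of their well-formedness conditions.

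**Comparison with closure.** Pavlogiannis [11] closes a partial order under inference rules and then linearizes it, giving priority to one process. This is complete for two processes. Mathur, Pavlogiannis and Viswanathan [10] extend the method to trees, in $O(k^2dn^2\log n)$ time for $d$ variables. They show that closure preserves a property called tree-inducibility, and that closed orders with this property are realizable.

These works are the closest to ours. The forced repairs of Sort are instances of their inference rules, and we also owe to them the idea of breaking ties in a fixed direction along each tree edge. What we add is the subtree move, which carries out an inference directly on a total order. There is then no closure to compute and no linearization to justify. Their bound is better than ours when $k$ and $d$ are small.

**Comparison with decomposition.** For transactional consistency, Biswas and Enea [2] split the communication graph into biconnected components and search over execution prefixes in each. For unbounded channels and channels of capacity at most one, Shi et al. [12] split an acyclic topology into pairs of threads and solve each pair by 2SAT, in quadratic time. This route needs an algorithm for the pieces and a proof that their schedules can be combined. Sort treats the whole forest in one loop.

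**Other sources.** Reaching a least solution by forced, monotone steps is a classical pattern. It appears in the detection of lattice-linear predicates [4, 6] and in max-closed constraints [8]. The partition in Lemma 4, by the first pair that an annotation contains, is the standard enumeration scheme associated with Lawler [9].

## 7 Conclusions

We have reproved the main theorem of [3] for acyclic architectures, under its original assumptions and with its original time bound. The proof uses two facts about a forest. It has no triangle, so a wrong read admits at most one repair. Each subtree is attached by a single edge, so the repair undoes no earlier one. The rest of the argument uses the topology only through Lemma 2.
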